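# EXACT POSTERIOR RATES AND UNDERCORRECTION IN ONE-PARAMETER SELECTION MODELS WITH SMOOTH WEIGHT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a selection model, a parent density is distorted by an unknown nondecreasing weight function. With a Dirichlet process prior on this function, the posterior is known to be weakly consistent for the distorted density. We study the parent parameter and the total number of draws. The parent is a one-parameter exponential family of continuous densities and the base measure is fixed, both with regular tails. The true weight function is smooth and log-concave, and approaches one like a power of the tail probability. We find the exact posterior contraction rate and prove that the posterior undercorrects for selection, so that equal-tailed credible intervals have coverage tending to zero. If the natural statistic is unbounded above, the intervals for the number of draws fail as well. The rate has the optimal exponent if and only if the power is at least one. Below one, the bias is obtained with its exact constant.

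*Key words and phrases:* Contraction rate, credible interval, Dirichlet process, identification at infinity, selection model, weight function.

## 1. Introduction

Let $N$ values be drawn from a density $f(x|\theta)$, and let a value $x$ be recorded with probability $w(x)$, where $w$ is unknown and nondecreasing. Models of this kind describe publication bias (Iyengar and Greenhouse (1988)), the discovery of oil fields (West (1994)) and astronomical surveys (Sun and Woodroofe (1997)). Their purpose is to recover $\theta$ and $N$ from the $n$ recorded values.

Sun and Woodroofe (1997) proved consistency of a likelihood estimator. Lee and Berger (2001) placed a Dirichlet process prior on $w$, and Lee (2001) showed that the resulting posterior is weakly consistent for the density of the recorded values. Lee pointed out that this does not give consistency for $\theta$, which is usually a discontinuous function of that density. Indeed, $\theta$ is identified only because $w$ levels off in the right tail. It is identified at infinity, as in Chamberlain (1986). We know of no earlier result on the posterior rate, or on credible intervals, for $\theta$ or $N$ in this model.

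Two neighboring problems have been studied. For known $\theta$ the model reduces to that of a monotone density. There Salomond (2014) and Jongbloed, van der Meulen and Pang (2018) obtained, up to logarithms, the upper bounds $n^{-1/3}$ in $L^1$ and $n^{-2/9}$ at a point. For a Pareto parent, $\theta$ is a tail index, with the minimax theory of Hall and Welsh (1984). Li, Lin and Dunson (2019) studied posterior consistency for a tail index, and Tokdar, Jiang and Cunningham (2024) gave upper bounds on its rate under a Gaussian process prior. These posterior results rest on tests, and they do not reveal the direction or the exact size of the error.

In this paper we determine both, for one-parameter exponential families and the smooth weight functions described in Section 3. The posterior of $\theta-\theta_0$ concentrates between two *positive* multiples of an explicit sequence $\delta_n$. It therefore removes too little of the selection bias, and its equal-tailed credible intervals miss $\theta_0$. If the true weight function approaches one like the $\rho$th power of the tail probability, the exponent of the rate is
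$$\min\Big\{\frac{\rho}{2\rho+1},\ \frac{2\rho}{3\rho+3}\Big\}.$$
The first entry is the optimal exponent. The posterior attains it for $\rho\ge1$, without a threshold and without knowledge of $\rho$. For $\rho<1$ it loses a power of $n$, and the bias has an exact constant that does not depend on the base measure.

The cause is that the prior approximates a smooth weight function by a staircase, at a cost of order $\log n$ per step. Raising $\theta$ flattens the required weight function and saves steps throughout the sample, while only the largest observations resist. Bias induced by a nonparametric prior is known in other models (Diaconis and Freedman (1986), Castillo and Rousseau (2015)). The difficulty here is that the effect is far smaller than the log marginal likelihood in which it occurs. We isolate it by an exact integration by parts for the derivative of the log marginal likelihood.

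## 2. Notation and Models

### 2.1. Introduction

The model and the Dirichlet process keep their form under an increasing change of variable, so we take the sample space to be $\mathbb R$. The parent density is
$$f(x|\theta)=\exp\{\theta T(x)-\psi(\theta)\}f_*(x),\qquad \theta\in\Theta=(-\infty,\bar\theta),\quad \bar\theta\le\infty,$$
where $\tau=T'>0$. A weight function is nondecreasing with $w(\infty)=1$. A recorded value has density
$$f^w(x|\theta)=\frac{w(x)f(x|\theta)}{v(\theta,w)},\qquad v(\theta,w)=\int w(x)f(x|\theta)\,dx.$$
The true values are $\theta_0$, $w_0$ and $N_0$. We write $v_0=v(\theta_0,w_0)$, $p=f^{w_0}(\cdot|\theta_0)$, $P_0$ for the law with density $p$, and $\delta=\theta-\theta_0$. The slope of $\log w_0$ with respect to $T$ is
$$\kappa=(\log w_0)'/\tau.$$

### 2.2. Sampling plans

Under binomial sampling $N_0$ is fixed, and limits are taken as $N_0\to\infty$. Under negative binomial sampling the draws continue until $n$ values are recorded, and $n\to\infty$. In both cases $N_0$ is unobserved and $N_0=n/v_0+O_P(\sqrt n)$. Given $n$, the recorded values $X_1,\dots,X_n$ are i.i.d. from $p$. We argue conditionally on $n$.

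### 2.3. The prior distribution

We use the prior of Lee (2001). The parameter $\theta$ has a proper prior density $\pi$. Independently, $w$ is the distribution function of a Dirichlet process $D_\alpha$. We write $\alpha(x)=\alpha(-\infty,x]$ and $A=\alpha(\mathbb R)$. Under binomial sampling, $N$ has the independent prior $N^{-\gamma}$ with $\gamma\ge1$. The posterior is proportional to
$$N^{-\gamma}\binom Nn(1-v(\theta,w))^{N-n}\prod_{i=1}^nw(X_i)f(X_i|\theta)\ \pi(\theta)\,d\theta\,D_\alpha(dw).\tag{1}$$
Negative binomial sampling gives (1) with $\gamma=1$.

## 3. Main Results

The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Call a positive function $q$ *almost unimodal* if $q(y)\le Cq(x)$ whenever $x$ lies between $0$ and $y$.

**General Assumptions**

G1: $\alpha$ has a density with $e^{-C(1+|x|)}\le\alpha'(x)\le Ce^{-c|x|}$.

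G2: $\pi$ is locally bounded, and is bounded away from zero near $\theta_0$.

G3: $\log\tau$ and $\log f_*$ are Lipschitz, and $\tau$ is almost unimodal. For each compact subset of $\Theta$ there is a $c>0$ such that $e^{c|x|}f(x|\theta)$ is almost unimodal, uniformly on that subset.

**Assumptions on the Weight Function**

W1: $w_0$ is positive and differentiable, $\kappa$ is positive and nonincreasing, $\log\kappa$ is Lipschitz, and $\tau\kappa$ is almost unimodal.

W2: $\kappa(y)\le e^{-c(y-x)}\kappa(x)$ for $y\ge x\ge0$.

For small $\delta>0$, the hazard rates of $p$ and $f(\cdot|\theta_0+\delta)$ agree at exactly one point $t_\delta$ (Lemma 1). Let $p_\delta$ be the continuous density that equals $p$ on $(-\infty,t_\delta]$ and is proportional to $f(\cdot|\theta_0+\delta)$ on $[t_\delta,\infty)$. It belongs to the model, with parameter $\theta_0+\delta$. Put
$$\Psi(\delta)=\int T\,(p_\delta-p)\,dx,\qquad S(t)=\int_{-\infty}^t\Big(\frac{p\,\tau^2}{\kappa}\Big)^{1/3}dx.$$
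By Lemma 1, $\Psi$ increases from zero and $t_\delta$ decreases. For large $n$ we may therefore define $\delta_n$ and $z_n=t_{\delta_n}$ by
$$\Psi(\delta_n)=\Big(\frac{\log^2n}{108\,n^2}\Big)^{1/3}S(z_n).\tag{2}$$

**Definition 1.** A statement holds *with high posterior probability* if its posterior probability tends to one in probability under $(\theta_0,w_0)$.

**Theorem 1.** *Under G1–G3 and W1–W2, there are $c,C>0$ such that, with high posterior probability,*
$$c\,\delta_n\le\theta-\theta_0\le C\delta_n.$$
*In particular, an interval between two fixed posterior quantiles of $\theta$, of orders in $(0,1)$, has coverage tending to zero.*

**Theorem 2.** *If in addition $S(\infty)<\infty$, then for every $\varepsilon>0$, $|(\theta-\theta_0)/\delta_n-1|<\varepsilon$ with high posterior probability.*

**Theorem 3.** *Under G1–G3 and W1–W2, there is a $C$ such that, with high posterior probability,*
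$$|\log(N/N_0)+(\theta-\theta_0)T(z_n)|\le C\delta_n.$$
*If $T(\infty)=\infty$, then $1-N/N_0\asymp\delta_nT(z_n)$ with high posterior probability, and the quantile intervals for $N$ have coverage tending to zero.*

The next result supplies a benchmark. It carries over to our setting the estimator of Hill (1975) and the two-point bound of Hall and Welsh (1984).

**Proposition 1.** *Assume G3 and W1–W2, and let $\delta_n^\circ$ solve $n\delta\Psi(\delta)=1$. The maximum likelihood estimator that treats the observations above $t_{\delta_n^\circ}$ as a truncated sample from $f(\cdot|\theta)$ has error $O_P(\delta_n^\circ)$ under $p$. No estimator has error $o_P(\delta_n^\circ)$ under both $p$ and $p_{\delta^\circ_n}$.*

The log weight function of $p_\delta$ has slope at most $\kappa$. So the lower bound applies even if the weight function is known to level off at least as fast as $w_0$.

**Corollary 1.** *Assume G1–G3 and W1–W2, and suppose that $\log\tau(x)=o(x)$ and $\log\kappa(x)/\log p(x)\to\rho\in(0,\infty)$ as $x\to\infty$. Then $\delta_n^\circ=n^{-\rho/(2\rho+1)+o(1)}$, while*
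$$\delta_n=\begin{cases}n^{-\rho/(2\rho+1)+o(1)},&\rho\ge1,\\ n^{-2\rho/(3\rho+3)+o(1)},&\rho<1.\end{cases}$$
*Theorem 2 applies when $\rho<1$.*

**Normal Example.** Let the parent of $Y$ be $N(\theta,1)$, let the true weight function be $\Phi((y-a)/b)$, and let $\alpha$ be any multiple of a normal law. Put $x=y+y|y|/2$, so that $T(x)=y$ and $\tau=1/(1+|y|)$. Differentiation verifies G1, G3, W1 and W2, and $\rho=b^{-2}$. For $b\le1$ the rate has the optimal exponent $1/(2+b^2)$. For $b>1$ its exponent is $2/(3+3b^2)$. In both cases $1-N/N_0\asymp\delta_n\sqrt{\log n}$. These conclusions hold even if the prior is centered exactly at $w_0$.

**Exponential Example.** Let $Y$ be exponential with rate $-\theta$, so that $e^Y$ is Pareto. Take $\theta_0=-1$, the weight function $1-e^{-\rho y}$, and a gamma base measure. The assumptions hold with $y=T(x)=\log(1+e^x)$. Here $v_0=\rho/(1+\rho)$, $e^{-\rho T(t_\delta)}\sim\delta/v_0$ and $\Psi(\delta)\sim\delta(\delta/v_0)^{1/\rho}$. Hence $\delta_n\asymp(\log n/n)^{\rho/(2\rho+1)}$ for $\rho>1$, and $\delta_n\asymp n^{-1/3}(\log n)^{5/6}$ for $\rho=1$. For $\rho<1$,
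$$\delta_n\sim\Big\{\frac{v_0^{1/\rho}}{(108\rho^4v_0)^{1/3}}\,\mathrm B\Big(\frac{1-\rho}{3\rho},\frac53\Big)\Big(\frac{\log n}n\Big)^{2/3}\Big\}^{\rho/(\rho+1)},$$
where $\mathrm B$ is the beta function.

The theorems do not cover discrete or multiparameter parents, or hyperpriors on $\alpha$. They also exclude weight functions that reach one at a finite point or approach one more slowly than W2 permits.

## 4. Proofs of Results

We identify a distribution function with its measure, and use three standard facts about $w\sim D_\alpha$.

**F1** (see Lee (2001), Lemma 1). For a Borel set $J$, the mass $w(J)$ is $Beta(\alpha(J),\alpha(J^c))$. The normalized restrictions of $w$ to $J$ and $J^c$ are Dirichlet processes with the restricted base measures. These three objects are independent.

**F2** (Sethuraman (1994)). We have $w=\sum_js_j\prod_{i<j}(1-s_i)1_{[\xi_j,\infty)}$, where the $(s_j,\xi_j)$ are i.i.d. with law $(1-s)^{A-1}ds\,\alpha(d\xi)$ on $(0,1)\times\mathbb R$. Thus $(1-s)w+s1_{[\xi,\infty)}\sim D_\alpha$ for an independent pair $(s,\xi)$ with this law. Also, the mass left after $j$ terms exceeds $e^{-t}$ with probability at most $(At)^j$.

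**F3** (Ferguson (1974)). We have $\log w(x)=-\sum_{x_j>x}s_j$, where $\{(x_j,s_j)\}$ is a Poisson process with intensity $e^{-s\alpha(x)}(1-e^{-s})^{-1}ds\,\alpha(dx)$.

We also use Mecke's formula (Last and Penrose (2017), Theorem 4.1): a Poisson process $\mathcal P$ with intensity $\nu$ satisfies $E\sum_{a\in\mathcal P}q(a,\mathcal P)=E\int q(a,\mathcal P\cup\{a\})\,\nu(da)$ for $q\ge0$.

### 4.1. Preliminaries

The proofs of Lemmas 1, 2 and 8, Proposition 1 and Corollary 1 are in the appendix. Put $U=\log\{p/f(\cdot|\theta)\}$, so that $U'=\tau(\kappa-\delta)$.

**Lemma 1.** *There is a $\delta_0>0$ such that, for $0<\delta\le\delta_0$, the point $t_\delta\ge2$ exists, is unique, and is continuous and decreasing in $\delta$. Moreover,*
$$(1+c)\delta\le\kappa(t_\delta)\le C\delta,\qquad \Psi(\delta)\asymp\delta\Psi'(\delta)\asymp(p\tau^2\kappa)(t_\delta),$$
$$\int_y^tp\,dx\ge e^{U(y)}\int_y^tf(x|\theta)\,dx\qquad(y\le t_\delta,\ y<t\le\infty).\tag{3}$$

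For $\delta\le0$ set $t_\delta=\infty$ and $\Psi=0$, so that (3) remains true. Put $U^*(x)=U(x\wedge t_\delta)$. Except in Lemma 8, $\theta$ ranges over a fixed compact interval with right endpoint $\theta_0+\delta_0$, and all bounds are uniform in $\theta$.

*A Poisson likelihood.* Since $N\ge n$, replacing $N^{-\gamma}$ in (1) by $\Gamma(N+1-\gamma)/N!$ changes the posterior by $O(1/n)$ in total variation. We make this replacement. Let $G=\lambda w$, and let $\mathcal M$ be the image of $\lambda^{-\gamma}d\lambda\,D_\alpha(dw)$, $\lambda>0$. Define
$$L=\log n,\quad d\mu=np\,dx,\quad dQ=nf(x|\theta)\,dx,\quad d\Lambda=G(x)\,dQ,\quad u=\log G,\quad r=u-U.$$
Let $\hat\mu$ be the counting measure of the data, and put
$$\mathcal L(G)=e^{-\Lambda(\mathbb R)}\prod_iG(X_i)f(X_i|\theta),\qquad m(\theta)=\int\mathcal L\,d\mathcal M.$$
Give $(\theta,G)$ the law proportional to $\mathcal L\,d\mathcal M\,\pi\,d\theta$, and let $N-n$ be conditionally Poisson with mean $n\lambda-\Lambda(\mathbb R)$. Integrating out $\lambda$ recovers the posterior. Write $\Pi_\theta$ and $E_\theta$ for posterior probability and expectation given $\theta$. Under $\Pi_\theta$, $\Lambda(\mathbb R)$ is $Gamma(n+1-\gamma,1)$ and is independent of $w$.

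*Local scales.* With $\delta^-=\max(-\delta,0)$, put
$$g=\tau(\kappa+\delta^-),\qquad h=\Big(\frac L{npg^2}\Big)^{1/3},\qquad \epsilon=\Big(\frac L{np\,(h\wedge1)}\Big)^{1/2}=\max\Big\{gh,\sqrt{\frac L{np}}\Big\}.$$
Where $h\le1$, the steps of $u$ will have width of order $h$ and height of order $\epsilon$. These functions have Lipschitz logarithms, so we omit their arguments on intervals of bounded length. By G3 and W1,
$$h(y)\ge ce^{c|y-x|}h(x)\quad\text{for $x$ between $0$ and $y$}.\tag{4}$$
Let $x_-<0<x_+$ be the integers nearest zero at which $np\le L^2$, and put $z=t_\delta\wedge x_+$. Then $|x_\pm|\asymp L$, and $cn^{-1/2}\le\epsilon\le CL^{-1/3}$ on $[x_-,x_+]$. We have $U'\le g$ everywhere, and $U'\ge cg$ on $(-\infty,z]$ by Lemma 1.

Divide each $(k,k+1]\subset(x_-,x_+]$ into equal dyadic intervals, called *blocks*, of length between $(h(k)\wedge1)/2$ and $h(k)\wedge1$. There are $O((n/L)^{1/3})$ blocks. On a block $J$, $U^*$ varies by $O(\epsilon)$, and
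$$\mu(J)\asymp L/\epsilon^2,\qquad n^{-C}\le\alpha(J)\le n^{-c}.\tag{5}$$
The last inequality follows from G1 and $h(x)\le C(L/n)^{1/3}e^{C|x|}$.

*The data.* Put $Z(J)=\mu(J)^{-1/2}\sup_I|(\hat\mu-\mu)(I)|$, where $I$ ranges over the subintervals of $J$. For a large $C_0$, the following hold with probability tending to one, and we assume them from now on.

E1: All observations lie in $[-C_0L,C_0L]$, and $|(\hat\mu-\mu)(I)|\le C(\sqrt{L\mu(I)}+L)$ for every interval $I$.

E2: If $|k|\le C_0L$, $j\ge0$ and $np(k)2^{-j}\ge1$, the average of $Z$ over the $2^j$ dyadic subintervals of $(k,k+1]$ is at most $L^{1/6}$.

E1 follows from G3 and from Bernstein's inequality applied to the intervals between the quantiles $i/n$ of $P_0$. For E2, condition on $\hat\mu(J)$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality, which shows that $Z(J)$ has bounded moments of every order. Markov's inequality with the 18th moment then covers the $O(L^2)$ pairs $(k,j)$.

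By E1, $Z(J)\le C\sqrt L$ on blocks. Writing $V_J$ for total variation on $J$, partial integration gives
$$\Big|\int_J\varphi\,d(\hat\mu-\mu)\Big|\le\big(\sup_J|\varphi|+V_J(\varphi)\big)Z(J)\mu(J)^{1/2}.\tag{6}$$

**Lemma 2.** (a) *For every $K$ there is a $C$ such that $\Pi_\theta(\Lambda(\mathbb R)\le2n,\ 1/2\le\lambda\le n^C)\ge1-n^{-K}$.*

(b) *The variable $\Upsilon=(1+\Lambda(\mathbb R))(1-\log w(x_-))$ satisfies $\int|T|\,d\Lambda\le C\Upsilon$ and $E_\theta\Upsilon^2\le n^C$.*

(c) *For every $k$, $E_\theta\int_{(k,k+1]}Q[y,\infty)\,G(dy)\le\alpha(k,k+1]+\hat\mu(k,\infty)$.*

### 4.2. The posterior of the weight function

The next lemma is a posterior counterpart of the min–max formula of isotonic regression. Its proof compares an event with its image under a map that raises the likelihood. A comparison of this kind is used by Hoffmann, Rousseau and Schmidt-Hieber (2015).

**Lemma 3.** *For every $K$ there is a $C$ such that, with $\Pi_\theta$-probability at least $1-n^{-K}$,*
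$$-C\epsilon(x\wedge z)\le u(x)-U^*(x)\le C\epsilon(x),\qquad x_-\le x\le x_+.$$

**Proof.** By monotonicity and a union bound, it suffices to treat a fixed $x$ that is a block endpoint or equals $z$. For the lower bound we may assume $x\le z$. Put $\epsilon=\epsilon(x)$, $\eta=K_1\epsilon$ and $\Delta=cK_1^2L$, with $K_1$ large. The other constants do not depend on $K_1$. We work within the event of Lemma 2(a).

*Step 1: an inequality for the data.* If $x\le z$, put $y=x+(h(x)\wedge1)$ and $\beta=(1+\eta)\sup_{t\le y}e^{U(t)}$. If $x>z$, put $\beta=(1+\eta)e^{U(z)}$, and take $y=CL>x_++1$ so large that $\beta Q[y,\infty)\le1$. In the second case, (3) and the definition of $t_\delta$ give $e^{U(z)}Q[t,\infty)\ge\mu[t,\infty)$ for every $t$.

In both cases $\log\beta=U^*(x)+O(\eta)$. For each $t\le x$ we have $\beta Q[t,y)\ge(1+\eta)\mu[t,y)-1$ and $\mu[t,y)\ge cL/\epsilon^2$. Hence, by E1,
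$$(\beta Q-\hat\mu)[t,y)\ge\eta\mu[t,y)/2\ge\Delta/\eta\qquad(t\le x).\tag{7}$$

*Step 2: the upper bound.* For a Borel set $J$, let
$$G'=G-sG(J\cap(-\infty,\cdot\,])+sG(J)1_{[\xi,\infty)},$$
where $(s,\xi)$ has law $(1-s)^{\alpha(J)-1}ds\,\alpha(d\xi)$ on $(0,1)\times J$. By F1 and F2 this move preserves $\mathcal M$. Therefore
$$E_\theta\{\mathcal L(G')/\mathcal L(G)\}=1.\tag{8}$$

Suppose $G(x)>(1+3\eta)\beta$. Let $a$ be the largest observation with $G(a)\le(1+\eta)\beta$, or $-\infty$ if there is none. Fix one of the $n+1$ possible values of $a$, and put $I=(a,x]$, $I_0=[y,y+1/n]$ and $J=I\cup I_0$. Then $2\eta\beta<G(I)\le n^C$. The moves with $\xi\in I_0$ and $sG(I)\in[\eta\beta/2,\eta\beta]$ have $s\le1/2$ and total probability at least $n^{-C}$. Consider such a move.

To the left of $y$ we have $G'=G-\varphi$, where $\varphi=s\int_I1_{[t,\infty)}\,G(dt)$. At observations where $\varphi>0$ we have $G'\ge\beta$, so $\log(G/G')\le\varphi/\beta$. By (7), this region raises the log likelihood by at least
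$$\frac s\beta\int_I(\beta Q-\hat\mu)[t,y)\,G(dt)\ge\Delta/2.$$
On $I_0$ we have $G/2\le G'\le2n/Q[y+1/n,\infty)$. Since $\hat\mu(I_0)\le CL$ and $Q$ has a bounded hazard rate, the loss there is at most $CL$. Nothing changes to the right of $I_0$. By (8), the event in question has probability at most $n^Ce^{-\Delta/2}$, which suffices for large $K_1$.

*Step 3: the lower bound.* Now put $y=x-(h(x)\wedge1)$, $\beta=(1-\eta)e^{U(y)}$ and $I_0=[y-1/n,y)$. By (3) and E1,
$$(\hat\mu-\beta Q)[y,t)\ge\Delta/\eta\qquad(x<t\le\infty).\tag{9}$$
Suppose $G(x)<(1-3\eta)\beta$. Let $a$ be the smallest observation with $G(a)\ge(1-\eta)\beta$, and make the moves of Step 2 with $I=(x,a]$. On $[y,\infty)$ we have $G'=G+\varphi$, where $\varphi=s\int_I1_{[y,t)}\,G(dt)$. At observations where $\varphi>0$ we have $G'\le\beta$, so $\log(G'/G)\ge\varphi/\beta$. By (9) the gain is at least $\Delta/2$. On $I_0$ we have $G/2\le G'\le\beta$, and the loss is at most $CL$. We conclude as before.

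If no such $a$ exists, use $G'=G+\sigma1_{[\xi,\infty)}$. By F2 and a rescaling of $\lambda$, (8) holds when $(\sigma,\xi)$ is integrated against $\{\lambda/(\lambda+\sigma)\}^{A+\gamma}\lambda^{-1}d\sigma\,\alpha(d\xi)$. This measure gives mass at least $n^{-C}$ to $[\eta\beta/2,\eta\beta]\times I_0$. The same argument applies, with $t=\infty$ in (9). ∎

We next single out the large jumps of $u$. Given $G$, declare each jump $(x_j,s_j)$ with $x_j\in(x_-,z)$ *active*, independently, with probability $\chi_{x_j}(s_j)$, where
$$\chi_x(s)=\min\{1,\ L^{2/3}s^2/\epsilon(x)^2\}.$$
These marks are included in $\mathcal M$ and $\Pi_\theta$.

**Lemma 4.** *For every $K$ there are a $C$ and an event $\mathcal G$, with $\Pi_\theta(\mathcal G)\ge1-n^{-K}$, on which the following hold. The bounds of Lemma 3 are valid. In each block intersected with $(x_-,z)$, at most $C$ jumps are active, and the inactive jumps sum to at most $CL^{-1/3}\epsilon$.*

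**Proof.** Let $J$ be such an intersection, and condition on $G(J)$ and on the restriction of $G$ to $J^c$. Up to a constant, the log likelihood is
$$\ell_J=\int_Jr\,d(\hat\mu-\mu)-\int_J(e^r-1-r)\,d\mu.\tag{10}$$
By Lemma 3 we may assume $|r|\le C\epsilon$ at the endpoints of $J$. By monotonicity, every configuration inside $J$ then has $\sup_J|r|+V_J(r)\le C\epsilon$. By (5) and (6), $|\ell_J|\le CL$. The conditional posterior thus has density at most $n^C$ with respect to the Dirichlet process on $J$.

By F2 and (5), the first $M$ atoms leave a relative mass above $n^{-K'}$ with posterior probability at most $n^C(K'Ln^{-c})^M$. Choose $K'$ large, and then $M$ large. Outside this event, all but $M$ jumps of $u$ in $J$ sum to at most $n^{-K'}$, and the probability that one of these small jumps is active is at most $n^{2-2K'}$. Every inactive jump is smaller than $L^{-1/3}\epsilon$. A union bound finishes the proof. ∎

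### 4.3. The derivative of the marginal likelihood

The active points cut $[x_-,z)$ into intervals, which we call *cells*. For an interval $I$, let $\bar T_I$ be the $\mu$-average of $T$ on $I$. Define $\phi=T-\bar T_I$ on each cell $I$. To the left of $x_-$ and to the right of $z$, use the same formula with the first and the last cell, respectively. For $x\in(x_-,z)$, put $b(x)=\bar T_{I_+}-\bar T_{I_-}$, where $I_+$ and $I_-$ run from $x$ to the nearest other cell endpoint on the right and on the left.

**Lemma 5.** *With the sum taken over all jumps in $(x_-,z)$,*
$$\Big|(\log m)'(\theta)-E_\theta\int\phi\,d(\hat\mu-\Lambda)\Big|\le CL+CL^{2/3}E_\theta\sum_j\frac{b(x_j)s_j}{\epsilon(x_j)^2}.\tag{11}$$

**Proof.** Lemma 2(b) justifies the uses of Fubini's theorem below. It also shows that $m$ is absolutely continuous, with
$$(\log m)'=E_\theta\int(T-\psi'(\theta))\,d(\hat\mu-\Lambda).$$
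We have
$$T-\psi'(\theta)=\phi+b_0+\sum_{j\ \rm active}b(x_j)1_{[x_j,\infty)},$$
where $b_0=O(L)$ is independent of $\Lambda(\mathbb R)$. The term $b_0$ contributes $(\gamma-1)E_\theta b_0=O(L)$.

Adding a point $(x,s)$ to the process in F3 and multiplying $\lambda$ by $e^s$ turns $u$ into $u+s1_{[x,\infty)}$. Let $\mathcal L_{x,s}$ be the resulting likelihood. Its logarithmic derivative in $s$ is the resulting value of $(\hat\mu-\Lambda)[x,\infty)$, while $b(x)$ is unaffected by the new point. Put
$$\nu_x(s)=e^{-s(\alpha(x)+\gamma-1)}/(1-e^{-s}).$$
Mecke's formula, partial integration in $s$, and Mecke's formula again give
$$\begin{aligned}
E_\theta\sum_{j\ \rm active}b(x_j)(\hat\mu-\Lambda)[x_j,\infty)
&=\frac1{m(\theta)}\int\!\!\int_{x_-}^zb(x)\int_0^\infty\chi_x\nu_x\,\partial_s\mathcal L_{x,s}\,ds\,\alpha(dx)\,d\mathcal M\\
&=-E_\theta\sum_jb(x_j)\frac{(\chi_{x_j}\nu_{x_j})'}{\nu_{x_j}}(s_j).
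\end{aligned}$$
There are no boundary terms, since $\chi_x\nu_x\to0$ as $s\to0$ and $\mathcal L_{x,s}\to0$ as $s\to\infty$. Finally, $|\nu_x'/\nu_x|\le C+1/s$, so $|(\chi_x\nu_x)'/\nu_x|\le CL^{2/3}s/\epsilon(x)^2$. ∎

Let $y_-<0<y_+$ be the points nearest zero at which $h=1$. Put $H=\tau h$ on $[y_-,y_+]$, and $H(x)=\tau(y_\pm)(1+|x-y_\pm|)$ beyond $y_\pm$. Define
$$\omega=np\tau gh^2=\Big(\frac{nL^2p\tau^2}{\kappa+\delta^-}\Big)^{1/3}=\frac L{(\kappa+\delta^-)h},$$
$$D=\int_{x_-}^zH\epsilon\,d\mu,\qquad \Xi=(H(z)+\tau(z))\,\epsilon(z)\,np(z).$$
On $[y_-,y_+]$ we have $H\epsilon np=\omega$. By (4) and G3, the integral of $H\epsilon\,d\mu$ beyond $y_\pm$ is $O(\omega(y_\pm))$. Hence
$$D\asymp\int_{[x_-,z]\cap[y_-,y_+]}\omega\,dx\ge cn^{1/3}L^{2/3}.\tag{12}$$
The function $F(x)=\int_x^z\phi\,d\mu$ is nonnegative on $[x_-,z]$ and vanishes at cell endpoints. Put
$$B=\int_{x_-}^zFU'\,dx.$$
In the next lemma, $B$ is the upward push of the staircase on $\theta$, and $n\Psi$ is the resistance of the tail.

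**Lemma 6.** *Take $K$ large in Lemma 4. Then $B\asymp D$ on $\mathcal G$, and*
$$(\log m)'(\theta)-E_\theta[B;\mathcal G]+n\Psi(\delta)\le C(\Xi+L^{-1/3}D).$$
*For $\delta\le1/L$, the same bound holds for the absolute value of the left side.*

**Proof.** The random variables in (11) are bounded by $n^C\Upsilon$, with $C$ independent of $K$. By Lemma 2(b), $\mathcal G^c$ contributes $O(1)$. We now work on $\mathcal G$. By (12), terms of size $L^C$ are negligible.

*Step 1: the cells.* We claim that, on $[x_-,z]$,
$$|\phi|\le CH,\qquad b\le CH,\qquad F\le CH\,np\,(h\wedge1).\tag{13}$$
Let $K_2$ be a large constant, and suppose $h(x)\le1/K_2$. On an open subinterval of $[x_-,z]$ with endpoint $x$ and length $K_2h(x)$, Lemma 3 shows that $u$ increases by at least $(cK_2-C)\epsilon(x)$. The inactive jumps supply only $o(\epsilon(x))$. So the interval contains an active point, and (13) follows at $x$.

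Suppose instead that $h(x)>1/K_2$, with $x>0$. By (4) and the case just treated, the cells that meet or adjoin $x$ lie to the right of $y_+-C$. An interval $I$ with left endpoint $a\ge y_+-C$ has $0\le\bar T_I-T(a)\le C\tau(y_+)$, by G3. This gives the first two bounds. The third follows from $F(x)\le C\int_x^\infty H\,d\mu$. The case $x<0$ is symmetric.

*Step 2: the interval $[x_-,z)$.* Since $\phi$ has $\mu$-integral zero on each cell, partial integration gives
$$\int_{[x_-,z)}\phi\,d(\hat\mu-\Lambda)=\int_{[x_-,z)}\phi\,d(\hat\mu-\mu)+\int_{x_-}^zFe^rU'\,dx-\sum_{j\ \rm inactive}F(x_j)\{e^{r(x_j)}-e^{r(x_j-)}\}.$$
On a block $J$, $\phi$ is $T$ minus a nondecreasing function, so $V_J(\phi)\le CH$ by (13). By (5) and (6), the block contributes at most $CZ(J)L^{-1/2}H\epsilon\mu(J)$ to the first term. By E2, the first term is therefore $O(L^{-1/3}D)$.

By (5), (13) and Lemma 4, each block contributes at most $CL^{-1/3}H\epsilon\mu(J)$ to the last term, and also to the last term of (11). The middle term is $(1+O(L^{-1/3}))B$.

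By (13), $B\le CD$. Conversely, a block inside $[x_-,z]\cap[y_-,y_+]$ contains an interval $I$ of length $ch$ without active points. On $I$, $F$ is a nonnegative concave function of $\mu(-\infty,x]$, with second derivative $-\tau/(np)$. Thus $\int_IF\,dx\ge c\,np\tau h^3$. Since $U'\ge cg$, (12) gives $B\ge cD$.

*Step 3: the tails.* To the left of $x_-$, use $G\le G(x_-)$, Lemma 3 and G3. They give $\int_{-\infty}^{x_-}|\phi|\,d(\hat\mu+\Lambda)\le L^C$.

If $\delta\le1/L$, then $U^*-U\le C$ on $[x_-,x_+]$. Writing $G(x)=G(x_+)+G(x_+,x]$ and using Lemma 2(c), we get
$$E_\theta\Big[\int_{x_+}^\infty\phi\,d\Lambda;\mathcal G\Big]\le CL\,np(x_+)+C\sum_{k\ge x_+}k\{\alpha(k,k+1]+\hat\mu(k,\infty)\}\le L^C.\tag{14}$$
If $z=x_+$, then $\delta\le1/L$ and $n\Psi(\delta)\le CL^2$ by Lemma 1, while $\int_z^\infty\phi\,d\hat\mu\le L^C$ by E1. This completes the proof in that case.

Let $z=t_\delta<x_+$, and put $d\mu^*=np_\delta\,dx=e^{U^*}dQ$. Since $\mu^*$ and $\mu$ give equal mass to $[z,\infty)$,
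$$\int_{[z,\infty)}\phi\,d(\hat\mu-\Lambda)=\int_{[z,\infty)}\phi\,d(\hat\mu-\mu)-n\Psi(\delta)+\int_z^\infty\phi\,d(\mu^*-\Lambda).$$
Here $0\le\phi(z)\le CH(z)$ and $0<\phi'\le C\tau(z)$. Partial integration and E1 bound the first term by $C\Xi+L^C$ in absolute value. Since $\Lambda\ge e^{-C\epsilon(z)}\mu^*$ on $[z,\infty)$, the last term is at most $C\Xi$. If $\delta\le1/L$, Lemma 3 and (14) show that its expectation on $\mathcal G$ is at least
$$-C\int_z^{x_+}\phi\,\epsilon\,d\mu-L^C\ge-C\Xi-L^C,$$
because $\epsilon p$ decays exponentially. ∎

To evaluate $B$ we find the spacing of the steps. The optimization involved is the classical one of scalar quantization (Panter and Dite (1951)).

**Lemma 7.** *If $S(\infty)<\infty$ and $\delta\downarrow0$ as $n\to\infty$, then $E_\theta[B;\mathcal G]\sim(nL^2/108)^{1/3}S(\infty)$.*

**Proof.** By (13), the region $|x|>a$ contributes at most $C\int_{|x|>a}\omega\,dx$ to $B$. It therefore suffices to treat a fixed interval $[-a,a]$. Divide it into windows $J=(x_0,x_0+Kh(x_0)]$ and a negligible remainder, where $K$ is now a new large constant. The constants $C$ below do not depend on $K$.

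On $\mathcal G$, a window contributes at most $C\int_J\omega\,dx$ to $B$. By E2, the windows that meet a block with $Z>L^{1/4}$ have total length $o(1)$. We discard them.

On a remaining window, condition as in Lemma 4 and put
$$\tilde u(t)=\frac{u(x_0+th(x_0))-U(x_0)}{\epsilon(x_0)},\qquad \mathcal J=\frac12\int_0^K(\tilde u(t)-t)^2\,dt.$$
We may assume $|\tilde u(0)|\le C$ and $|\tilde u(K)-K|\le C$. By (6) and (10), $\ell_J=-L(\mathcal J+o(1))$, uniformly over the configurations inside $J$. Under the conditional prior, $\tilde u$ is within $o(1)$ of an affine image of a Dirichlet process with total base mass $\alpha(J)=n^{-1/3+o(1)}$.

Let $l_*=4^{1/3}$. Clip the staircase $l_*(\lfloor t/l_*\rfloor+1/2)$ to $[\tilde u(0),\tilde u(K)]$. With the given boundary values, it has $j\le K/l_*+2$ jumps and $\mathcal J\le Kl_*^2/24+C$. By F2, the prior probability that $\mathcal J$ is within one of this value is at least $c_K\alpha(J)^j$. Since $1/(3l_*)+l_*^2/24=1/(2l_*)$, the prior mean of $e^{\ell_J}$ is at least $\exp\{-L(K/(2l_*)+C)\}$.

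Let $k$ be the number of terms in F2 needed to leave a relative mass of at most $1/n$. The prior probability that $k=i$ is at most $(L\alpha(J))^{i-1}$. Summing over $i$ shows that, with conditional posterior probability $1-o(1)$,
$$k/3+\mathcal J\le K/(2l_*)+C.$$
With probability $1-o(1)$, all active jumps in $J$ are among these $k$ atoms.

Let $l_1,l_2,\dots$ be the lengths of the pieces into which the active jumps cut $[0,K]$. On $\mathcal G$ we have $l_i\le C$, and $\tilde u$ varies by $o(1)$ on each piece. So $\mathcal J\ge\sum l_i^3/24-o(1)$. Consequently
$$\frac1{24}\sum_i(l_i-l_*)^2(l_i+2l_*)=\sum_i\Big(\frac13+\frac{l_i^3}{24}-\frac{l_i}{2l_*}\Big)\le C.$$
By the Cauchy–Schwarz inequality, $\sum l_i^3=l_*^2K+O(\sqrt K)$.

A cell of length $l_ih$ contributes $(1+o(1))np\tau g(l_ih)^3/12$ to $B$, and the two end pieces contribute $O(\omega h)$. The window thus contributes
$$\{l_*^2/12+O(K^{-1/2})+o(1)\}\int_J\omega\,dx.$$
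Since $l_*^2/12=108^{-1/3}$, the result follows on letting $n$, $K$ and $a$ tend to infinity, in that order. ∎

Distant values of $\theta$ are excluded by tests, in the manner of Schwartz (1965). Put $\bar m(\theta)=e^nm(\theta)/\prod_ip(X_i)$.

**Lemma 8.** *We have $\bar m(\theta_0)\ge\exp(-Cn^{1/3}L^{2/3})$. For every $K$ there is a $K'$ such that, with probability tending to one,*
$$\int_{\delta\notin[-K',\delta_0]}\bar m(\theta)\pi(\theta)\,d\theta\le\exp(-Kn^{1/3}L^{2/3}).$$

### 4.4. Proofs of the theorems

**Proof of Theorem 1.** For $\delta\ge0$, the quantities $h$, $\epsilon$, $H$, $\omega$ and $y_\pm$ do not depend on $\delta$. We have $\omega=Rh^2$, where $R=np\tau^2\kappa$. By Lemma 1, $n\Psi(\delta)\asymp R(t_\delta)$. Equation (2) reads
$$\Psi_n:=n\Psi(\delta_n)=108^{-1/3}\int_{-\infty}^{z_n}\omega\,dx.$$
It follows that $R(z_n)\ge c\omega(z_n)$ and $c\le R(z_n)n^{-1/3}L^{-2/3}\le Ce^{Cz_n}$. Hence
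$$h(z_n)\le C,\quad z_n\le y_++C,\quad cL\le z_n\le x_+-cL,\quad \delta_n\Psi_n\asymp\frac L{h(z_n)^3}\ge cL.\tag{15}$$
In particular $c\sqrt{L/n}\le\delta_n\le n^{-c}$. By Lemma 1 and W1, $|t_\delta-z_n|\ge c|\log(\delta/\delta_n)|-C$. The definition of $\Xi$ gives
$$\Xi\le CR(z)h(z)\quad(z\le y_++C),\qquad \Xi\le Ce^{-c(z-y_+)}R(y_+)\quad(z\ge y_+).\tag{16}$$
We apply Lemma 6 in three ranges.

If $0<\delta\le\delta_n$, then $z\ge z_n$. So $D\ge c\Psi_n$ by (12) and (15), and $\Xi\le Ce^{-c(z-z_n)}\Psi_n$ by (16). Also $n\Psi(\delta)\le C(\delta/\delta_n)\Psi_n$. For a small enough $c_1$, we conclude that $(\log m)'\ge c\Psi_n$ when $0<\delta\le c_1\delta_n$.

If $\delta\le0$, then $\Psi=0$ and $\Xi\le L^C$. Since $h$ decreases as $\delta^-$ grows, we still have $h(z_n)\le C$. Thus $(\log m)'\ge cD\ge c\omega(z_n)\ge cL/(\delta_n+|\delta|)$.

If $\delta_n\le\delta\le\delta_0$, then $z\le z_n$. So $D\le C\Psi_n$, and $\Xi\le Ce^{-c(z_n-z)}n\Psi(\delta)$ by (4) and (16). Also $n\Psi(\delta)\ge c(\delta/\delta_n)\Psi_n$. For a large enough $C_1$, we conclude that $(\log m)'\le-c\Psi_n$ when $\delta\ge C_1\delta_n$.

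By (15), these bounds give
$$(\log m)'\ge\frac{cL}{\delta_n+|\delta|}\quad(\delta\le c_1\delta_n),\qquad(\log m)'\le-\frac{cL}{\delta_n}\quad(C_1\delta_n\le\delta\le\delta_0).\tag{17}$$
In particular $m$ increases on $0\le\delta\le c_1\delta_n$. By G2 and Lemma 8, $\int\bar m\pi\,d\theta\ge\exp(-Cn^{1/3}L^{2/3})$, so the posterior concentrates on some fixed range $-K'\le\delta\le\delta_0$. Within this range, integrating (17) and using G2 shows that the complement of $[c_1\delta_n/2,\,2C_1\delta_n]$ has posterior mass $O(n^{-c})$. ∎

**Proof of Theorem 2.** The integrand of $S$ is integrable and has a Lipschitz logarithm, so it tends to zero. Hence $h(z_n)^2=\omega(z_n)/R(z_n)\to0$. For $\delta\asymp\delta_n$ we have $z=z_n+O(1)$ by Lemma 1 and W2, so $\Xi=o(\Psi_n)$ by (16). Lemmas 6 and 7 give, uniformly in this range,
$$(\log m)'(\theta)=\Psi_n-n\Psi(\delta)+o(\Psi_n).$$
Since $\delta\Psi'\asymp\Psi$, this is at least $c\varepsilon\Psi_n$ for $\delta\le(1-\varepsilon/2)\delta_n$, and at most $-c\varepsilon\Psi_n$ for $\delta\ge(1+\varepsilon/2)\delta_n$. As $\delta_n\Psi_n\to\infty$, the result follows from G2 and Theorem 1. ∎

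**Proof of Theorem 3.** By Theorem 1 we may assume $\delta\asymp\delta_n$. Then $z=z_n+O(1)$, $\epsilon(z)\le C\delta_n$ and $\sup U-U(z)\le C\delta_n$. By Lemma 3, $u(z)\ge\sup U-\eta$ with high posterior probability, where $\eta=C\delta_n$.

Define $z'$ by $\eta^2\mu(z',\infty)=c_2L$, with $c_2$ small. By (15), $\max(z,z_n)\le z'\le x_+$ and $\epsilon(z')=O(\delta_n)$. So Lemma 3 gives $u(z')=U(z)+O(\delta_n)$. We show that $u$ is nearly constant beyond $z'$.

Let $\zeta=u-u(z')$ on $I=(z',\infty)$. By F1, given $\theta$ and the restriction of $G$ to $I^c$, the posterior density of $\zeta$ with respect to its law under $D_\alpha$ is proportional to
$$\exp\Big\{-(\gamma-1)\zeta(\infty)+\int_I\zeta\,d\hat\mu-G(z')\int_I(e^\zeta-1)\,dQ\Big\}.\tag{18}$$
The beta law of $w(z')$ gives
$$D_\alpha(\zeta(\infty)>1/n)\le CL\alpha(z_n,\infty)\le n^{-c_3},$$
where $c_3$ does not depend on $c_2$. On the complementary event, (18) is bounded below, since we may assume $G(z')Q(I)\le2n$.

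We also have $G(z')Q\ge e^{-\eta}\mu$. So (18) is always at most
$$\exp\Big\{\int_I(\zeta-\eta)\,d\hat\mu-\int_I(e^{\zeta-\eta}-1)\,d\mu\Big\}\ \exp\{\eta\hat\mu(I)-(1-e^{-\eta})\mu(I)\}.$$
This bound depends only on $\zeta$ and the data. For fixed $\zeta$, the first factor has $P_0$-expectation at most one, since $(1+a/n)^n\le e^a$. By E1, the second factor is at most $n^{c_3/3}$ if $c_2$ is small. Fubini's theorem and Markov's inequality now show that $\zeta(\infty)\le1/n$ with high posterior probability.

Thus $\log\lambda=U(z)+O(\delta_n)$. Since $-\log w_0(z)=\int_z^\infty\tau\kappa\,dx=O(\delta_n)$,
$$U(z)=\log\{w_0(z)/v_0\}-\delta T(z)+\psi(\theta)-\psi(\theta_0)=-\log v_0-\delta T(z_n)+O(\delta_n).$$
Finally, $N=n\lambda+O_P(\sqrt n)$ under the posterior, $N_0=n/v_0+O_P(\sqrt n)$, and $n^{-1/2}=o(\delta_n)$. This proves the first assertion. The second follows from Theorem 1, since $T(z_n)\to\infty$ and $\delta_nT(z_n)\to0$. ∎

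## Appendix

**Proof of Lemma 1.** The hazard rates agree at the zeros of
$$W(x)=\int_x^\infty\{p(y)-e^{U(x)}f(y|\theta)\}\,dy=\int_x^\infty(1-e^{U(x)-U(y)})\,p(y)\,dy.$$
The sign of $W'$ is that of $\delta-\kappa$, and $W(\infty)=0$. So $W$ has at most one zero, and is negative where $\kappa\le\delta$. For $x\ge0$, G3, W1 and W2 give
$$W(x)\ge e^{U(x)}\int_x^\infty(U(y)-U(x))f(y|\theta)\,dy\ge(c\kappa(x)-C\delta)\tau(x)p(x),$$
$$W(x)\le\int_x^\infty\tau(y)(\kappa(y)-\delta)P_0(y,\infty)\,dy\le((1-c)\kappa(x)-\delta)\int_x^\infty\tau(y)P_0(y,\infty)\,dy.$$
The last step uses the fact that a fixed fraction of the final integral comes from $y\ge x+1$. These bounds prove the existence of $t_\delta$ and the estimates of $\kappa(t_\delta)$. Both partial derivatives of $W$, in $x$ and in $\delta$, are negative at $t_\delta$. So $t_\delta$ is continuously differentiable and decreasing.

The difference of the two sides of (3), as a function of $t$, first increases from zero and then decreases to $W(y)\ge0$. This proves (3).

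Let $e(t,\theta)$ and $\sigma^2(t,\theta)$ be the mean and variance of $T$ under $f(\cdot|\theta)$ truncated to $(t,\infty)$. By G3, $\sigma^2(t,\theta)\asymp\tau(t)^2$ for $t\ge0$. We have
$$\Psi(\delta)=P_0(t,\infty)\,e(t,\theta)-\int_t^\infty Tp\,dx\quad\text{at }t=t_\delta.$$
The partial derivative of the right side in $t$ vanishes where the hazard rates agree. Hence
$$\Psi'(\delta)=P_0(t_\delta,\infty)\,\sigma^2(t_\delta,\theta)\asymp(p\tau^2)(t_\delta).$$
Now $\Psi(0+)=0$, $p\tau^2$ is almost unimodal, and $t_{\delta/2}-t_\delta\le C$ by W2. Integration gives $\Psi(\delta)\asymp\delta\,(p\tau^2)(t_\delta)$. ∎

**Proof of Lemma 2.** For an interval $J$, condition on the restriction of $G$ to $J^c$ and on its normalized restriction to $J$. By F1, the posterior density of $s=G(J)$ is proportional to
$$s^{\alpha(J)-1}(s+G(J^c))^{1-\gamma-A}e^{-qs}P(s).$$
Here $qs=\int_JQ[y,\infty)\,G(dy)$, and $P$ is a polynomial with nonnegative coefficients and degree at most $d=\hat\mu(\inf J,\infty)$. By likelihood ratio ordering, $qs$ is stochastically smaller than $Gamma(\alpha(J)+d,1)$. This proves (c).

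Take $J=(y,\infty)$ with $y=CL$ and $C$ large. Then $P$ is constant, and dropping the factor $e^{-qs}$ gives $\Pi_\theta(s>G(y))\le C\alpha(J)\le n^{-K-1}$. Also $G(y)\le\Lambda(\mathbb R)/Q(J)$ and $\lambda\ge\Lambda(\mathbb R)/n$. The gamma law of $\Lambda(\mathbb R)$ now gives (a).

For (b), write $v=v(\theta,w)$. Since $f^w\le f/v$ and $T$ has an exponential moment, Jensen's inequality gives $\int|T|f^w\,dx\le C(1-\log v)$. As $v\ge w(x_-)/2$, the first bound follows.

The posterior density of $w$ with respect to $D_\alpha$ is proportional to $v^{\gamma-1}\prod_i\{w(X_i)/v\}$. This expression is at most $e^{CnL}$, because $v\ge w(x)\int_x^\infty f(y|\theta)\,dy$. It is at least $c2^{-n}$ when $w(-C_0L)\ge1/2$, an event of prior probability at least $n^{-C}$. The normalized density is therefore at most $e^{CnL}$. Since $D_\alpha(-\log w(x_-)>t)\le Ce^{-t\alpha(x_-)}$ and $\alpha(x_-)\ge n^{-C}$, the second bound follows. ∎

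**Proof of Lemma 8.** We have
$$\bar m(\theta)=\int\exp\Big\{\int r\,d\hat\mu-\int(e^r-1)\,d\mu\Big\}d\mathcal M\le C\int\prod_i\frac{f^w(X_i|\theta)}{p(X_i)}\,D_\alpha(dw),\tag{19}$$
where the inequality comes from integrating out $\lambda$.

Take $\theta=\theta_0$. Partition $\mathbb R$ into the blocks, unit intervals out to $\pm\lceil C_0L+1\rceil$, and two half-lines. Require the mass $G(J)$ of each piece to lie between $1$ and $1+1/n$ times its mass under $w_0/v_0$, counting $w_0(-\infty)/v_0$ in the left half-line. Under $\mathcal M$, the masses $s_J$ have density
$$\Gamma(A)\lambda^{1-\gamma-A}\prod_Js_J^{\alpha(J)-1}/\Gamma(\alpha(J)).$$
So each of the $O((n/L)^{1/3})$ pieces contributes a factor of at least $n^{-C}$. On this set, each block contributes at least $-CL$ to the exponent in (19), as in Lemma 4. The rest of the line contributes at least $-CL^2$. This proves the first assertion.

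For the second, by (19), Fubini's theorem and Markov's inequality, it suffices to construct tests with vanishing level and type II error at most $\exp(-2Kn^{1/3}L^{2/3})$, outside a set of prior probability at most the same size.

Suppose $\delta\ge\delta_0$. Take adjacent unit intervals $I_1<I_2$ on which $\kappa<\delta_0$. Let $a$ be the ratio of the probability of $I_2$ to that of $I_1$ under $f(\cdot|\theta_0+\delta_0)$. The function $1_{I_2}-a1_{I_1}$ has negative mean under $p$, and nonnegative mean under every $f^w(\cdot|\theta)$. Hoeffding's inequality gives a test with errors $e^{-cn}$.

Suppose $\delta\le-K'$. Cut $[0,1]$ into $2k$ equal intervals, where $k=\lceil8K(n/L)^{1/3}\rceil$. Under the prior, the increments of $\log w$ on these intervals are independent, and each exceeds $1/n$ with probability at most $CL/k$. Outside a set of prior probability $4^k(CL/k)^k\le e^{-kL/4}$, there are $k$ intervals with increments at most $1/n$.

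Fix such a family, with union $I$. Split each of its intervals into two halves of equal $P_0$-probability, and let $\varphi$ equal $1$ on the left halves, $-1$ on the right halves, and $0$ elsewhere. Then $\int\varphi p\,dx=0$. On these intervals, $\log(f^w/p)$ has slope at most $-cK'$, apart from an increase of at most $1/n$. Hence
$$\int\varphi f^w\,dx\ge\frac{cK'}k\int_If^w\,dx.$$
Since $P_0(I)\ge c$, either $\int_If^w\,dx\le P_0(I)/2$ or $\int\varphi f^w\,dx\ge cK'/k$. Hoeffding's inequality gives a test with errors at most $2\exp(-cnK'^2/k^2)$. Combining the at most $4^k$ tests and taking $K'$ large completes the proof. ∎

**Proof of Proposition 1.** Put $\delta=\delta_n^\circ$ and $t=t_\delta$. By Lemma 1, $n(p\tau^2)(t)\asymp\delta^{-2}$ and $\kappa(t)\asymp\delta$. The estimator equates $e(t,\theta)$ with the average of $T$ over the observations above $t$. By likelihood ratio ordering, the mean of this average lies between $e(t,\theta_0)$ and $e(t,\theta_0+\kappa(t))$. Its fluctuation is $O_P(\tau(t)/\sqrt{np(t)})$. Since $\partial_\theta e=\sigma^2\asymp\tau(t)^2$, the error is $O_P(\delta)$.

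For $x\ge t$ we have $|\log(p/p_\delta)|\le C\delta\tau(t)(x-t)$. Hence
$$n\int(p-p_\delta)\log(p/p_\delta)\,dx\le Cn\delta^2(p\tau^2)(t)\le C.$$
So the two sampling distributions cannot be separated by tests with vanishing errors, although their parameters differ by $\delta$. ∎

**Proof of Corollary 1.** By Lemma 1, $p(t_\delta)=\delta^{1/\rho+o(1)}$. Thus $\Psi(\delta)=\delta^{1+1/\rho+o(1)}$ and $S(t_\delta)=\delta^{-\max(\rho-1,0)/(3\rho)+o(1)}$, with $S(\infty)<\infty$ if $\rho<1$. Substitute these in the equations that define $\delta_n$ and $\delta_n^\circ$. ∎
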